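# Consistent Beliefs, Inconsistent Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite type space has no acceptable bet exactly when it has a common prior with full support (Morris, 1994). Hellman and Pintér (2025) carry this duality to infinite type spaces by replacing the prior with a weaker property, strong consistency of beliefs. We show that this property can be lost when the same players face independent situations at once, that is, in a product of type spaces.

For finitely many players and bounded bets we prove three results. (1) The product of a type space with every strongly consistent space is strongly consistent if and only if every nonempty event in each player's knowledge field has positive probability under some common prior. This holds on arbitrary state spaces, both for probability measures and for probability charges. (2) A single second factor suffices for this test. Its least possible number of states is $\aleph_0$ for charges and the dominating number $\mathfrak d$ for measures. (3) For countable spaces with $\sigma$-additive beliefs, we give an exact criterion for strong consistency of a finite product. In particular, for every $m\ge1$ some type space stays strongly consistent under $m$ independent repetitions but not under $m+1$.

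*Keywords:* Type space, Common prior, Consistency of beliefs, Acceptable bet, Independence

## 1 Introduction

The literature offers two ways of saying that the players' beliefs fit together. One asks for a common prior, and the other asks that the players be unable to profit by betting with each other. In finite type spaces the two agree (Morris, 1994; Samet, 1998; Feinberg, 2000). In Morris's version, a common prior giving every type positive probability exists if and only if there is no *acceptable bet*: one from which no type expects a loss and some type expects a gain.

In infinite type spaces they come apart. Hellman and Pintér (2025) characterise the absence of acceptable bets by a separation property, which they name *strong consistency of beliefs*. They do so both for $\sigma$-additive and for finitely additive beliefs. They also show that the set of common priors does not determine this property, and they recommend consistency of beliefs as a replacement for the common prior.

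This paper examines how far the replacement can go. Suppose the same players are involved in two situations, and every type of every player regards the two as independent. If each situation has a common prior, the product of the priors is a common prior for the pair. One might expect strong consistency to behave in the same way. It does not: there may be no acceptable bet on either situation, and yet an acceptable bet on the two together.

Our first result (Theorem 7) identifies the type spaces to which this never happens. They are those in which every nonempty event of each player's knowledge field has positive probability under some common prior. For a countable state space with $\sigma$-additive beliefs, this means a single common prior with full support. Thus Morris's condition keeps an exact meaning in terms of acceptable bets.

The second result (Theorem 8) is a sharp lower bound on the size of a fixed second situation that detects every failure of this condition. With charges, one of Hellman and Pintér's own countable examples suffices. With measures, the least number of states is the dominating number $\mathfrak d$, so no countable space suffices.

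The third result (Theorem 9) decides when a product of finitely many countable spaces with $\sigma$-additive beliefs is strongly consistent. The factors must have approximate common priors whose total error is negligible against the product of the probabilities they give to prescribed states. Examples 11 and 12 show that consistency can first fail at any number of repetitions from two on, and that every downward closed pattern of compatibility among countably many spaces occurs.

The closest work in economics, besides Hellman and Pintér (2025), concerns single countable type spaces. Hellman (2014) relates no betting to improper common priors, and our Lemma 16 is a version of that relation. Lehrer and Samet (2014) match three levels of belief consistency, the strongest being a common prior, with three no-trade conditions. The one-factor case of Theorem 9 is close to their characterisation by approximate priors, and we claim no novelty for that case.

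The form of our results has precedents in ergodic theory. Aaronson, Lin and Weiss (1979) prove that a Markov operator has an equivalent finite invariant measure if and only if its product with every conservative operator is conservative. Kakutani and Parry (1963) construct transformations whose $m$-th Cartesian power is ergodic while the next is not. Those theorems concern recurrence and ergodicity, which differ from the absence of bounded bets. For instance, the chain with constant weights defined below generates a recurrent random walk, but has an acceptable bet when all sets are events.

### 1.1 Outline of the Paper

Section 2 sets out the model and proves the three theorems. Section 3 contains the examples, and Section 4 concludes. Appendix A lists the standard results we use. Appendices B and C prove four technical lemmas.

## 2 Main results

The player set $N$ is fixed and finite, and contains two players called Anne and Ben. We write $\mathbb N=\{0,1,\dots\}$.

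We treat both models of Hellman and Pintér (2025). In the *measure model*, all fields are $\sigma$-fields and all probabilities are $\sigma$-additive. In the *charge model*, fields are arbitrary and probabilities are finitely additive. In both, $B(\mathcal A)$ is the space of uniform limits of $\mathcal A$-simple functions, with the supremum norm.

**Definition 1.** A *type space* $T$ consists of a state space $\Omega$, a field $\mathcal A$ on it, and, for each $i\in N$, a knowledge field $\mathcal M_i\subseteq\mathcal A$ and probabilities $t_i(\omega,\cdot)$ on $\mathcal A$, $\omega\in\Omega$, such that

- $t_i(\cdot,A)\in B(\mathcal M_i)$ for all $A\in\mathcal A$;
- $t_i(\omega,F)=1$ whenever $\omega\in F\in\mathcal M_i$.

Put $E_if(\omega)=\int f\,dt_i(\omega,\cdot)$. Then $E_i$ is a positive projection of $B(\mathcal A)$ onto $B(\mathcal M_i)$. For a charge $P$ we write $P(f)=\int f\,dP$ and $(PE_i)(f)=P(E_if)$. A *common prior* is a probability $P$ with $PE_i=P$ for all $i$.

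**Definition 2.** A *bet* is a family $(f_i)_{i\in N}$ in $B(\mathcal A)$ with $\sum_if_i=0$. It is *acceptable* if $E_if_i\ge0$ for all $i$ and $E_jf_j\ne0$ for some $j$. A type space is *strongly consistent* if it has no acceptable bet.

Hellman and Pintér define strong consistency by separation and obtain this description as their Theorem 7. We use only the description by bets.

Call $z\in B(\mathcal A)$ *$i$-fair* if $E_iz=0$. Let $Z(T)$ be the linear space of sums $\sum_iz_i$ in which each $z_i$ is $i$-fair.

**Lemma 3.** *$T$ has an acceptable bet if and only if there is $u\in Z(T)$ with $u\ge0$ and $E_ju\neq0$ for some $j$.*

*Proof.* If: Write $u=\sum_iz_i$, and take $f_j=u-z_j$ and $f_i=-z_i$ for $i\ne j$.

Only if: Take $u=\sum_iE_if_i=\sum_i(E_if_i-f_i)$. Then $u\in Z(T)$, $u\geq 0$ and $E_ju\ge E_jf_j$. ∎

**Definition 4.** The *product* $T\otimes S$ of two type spaces in the same model has the product state space and the product fields of that model. Player $i$'s belief at $(\omega,\omega')$ is the product of her beliefs at $\omega$ and at $\omega'$.

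The requirements of Definition 1 follow by checking them on rectangles. With $(f\otimes h)(\omega,\omega')=f(\omega)h(\omega')$, we have
$$E_i(f\otimes h)=E_if\otimes E_ih.$$
Hence $f\otimes h$ is $i$-fair whenever one of its factors is. An acceptable bet in either factor is also acceptable in the product.

**Definition 5.** $T$ is *covered by common priors* if for every player $j$ and every nonempty $F\in\mathcal M_j$ there is a common prior $P$ with $P(F)>0$.

Suppose that the fields $\mathcal M_j$ are countable, or that $\Omega$ is countable in the measure model. By mixing countably many priors, we see that Definition 5 then asks for one common prior that is positive on all these events. This is a common prior with full support.

Our constructions use *chains*. Given $w\colon\mathbb N\to(0,\infty)$, the chain $C(w)$ is the following type space in the measure model.

- The state space is $\mathbb N$, and every set is an event.
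- Anne's partition is $\{0\},\{1,2\},\{3,4\},\dots$
- Ben, and every other player, has the partition $\{0,1\},\{2,3\},\dots$
- Beliefs are obtained by conditioning $w$ on the cells.

A common prior of $C(w)$ must be proportional to $w$, so one exists if and only if $\sum_x w(x)<\infty$.

In the charge model, let $U$ be the chain with $w\equiv1$, the finite–cofinite field, and the knowledge fields generated by the cells. For two players, $U$ is an example in the Supplement of Hellman and Pintér (2025). Its common priors give all singletons the same mass, hence mass zero. So $U$ is not covered by common priors.

For a chain, put $V(n)=\sum_{x\le n}w(x)$ and $\chi_n=1_{\{0,\dots,n\}}/V(n)$.

**Lemma 6.** *(i) $U$ is strongly consistent, and so is $C(w)$ if $\inf w=0$.*

*(ii) In $U$ and in $C(w)$, if $m\le n$, then $\chi_m-\chi_n$ is the sum of an Anne-fair and a Ben-fair function, each finitely supported and bounded by $1/\min_{x\le n}w(x)$.*

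*Proof.* (i) This is the argument of Hellman and Pintér's examples. Take a bet from which no type expects a loss, and let $f$ be Anne's payoff. The other players share their beliefs and receive $-f$ in total. The inequalities on the cells say that $(-1)^xw(x)f(x)$ is nonnegative and nondecreasing in $x$.

If $\inf w=0$, boundedness of $f$ forces $f=0$. In $U$ every payoff function is a convergent sequence, which again forces $f=0$. The other players' expected gains are then nonnegative and sum to zero.

(ii) The function
$$e_x=\frac{1_{\{x\}}}{w(x)}-\frac{1_{\{x+1\}}}{w(x+1)}$$
is Ben-fair for even $x$ and Anne-fair for odd $x$. Let $\theta(x)=\sum_{y\le x}w(y)(\chi_m-\chi_n)(y)$. This is a difference of two distribution functions, so $|\theta|\le1$, and it vanishes for $x\ge n$. We have $\chi_m-\chi_n=\sum_{x<n}\theta(x)e_x$. Split this sum by parity, noting that terms of equal parity have disjoint supports. ∎

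Let $G$ be the set of strictly increasing sequences of odd natural numbers. For $g\in G$, put $g(-1)=-1$ and let $S_g$ be the chain with
$$w(x)=2^{-n}\quad\text{for }g(n-1)<x\le g(n).$$
These are variants, with different spacing, of the example in Figure 2 of Feinberg (2000).

A family of sequences is *dominating* if every sequence of natural numbers is eventually bounded above by some member. The least size of such a family is denoted by $\mathfrak d$, and $\aleph_1\le\mathfrak d\le2^{\aleph_0}$ (Blass, 2010). Fix a dominating family $D\subseteq G$ of size $\mathfrak d$.

In the measure model, let $S^*$ be the disjoint union of the chains $S_g$, $g\in D$. Every set is an event, and the knowledge fields consist of all unions of cells. In the charge model, let $S^*=U$. By Lemma 6, $S^*$ is strongly consistent in both cases.

**Theorem 7.** *In either model, the following are equivalent for a type space $T$.*

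*(a) $T$ is covered by common priors.*

*(b) $T\otimes S$ is strongly consistent for every strongly consistent $S$.*

*(c) $T\otimes S^*$ is strongly consistent.*

*Proof.* (a)⇒(b): Let $f$ be an acceptable bet in $T\otimes S$, with $E_jf_j(\omega,\omega')>0$. The section $E_jf_j(\cdot,\omega')$ lies in $B(\mathcal M_j)$. Approximating it by a simple function, we find a nonempty $F\in\mathcal M_j$ on which it is bounded away from zero. Choose a common prior $P$ of $T$ with $P(F)>0$, and put
$$\bar f_i=\int f_i(\xi,\cdot)\,dP(\xi).$$
This is a bet in $S$. Since $PE_i=P$,
$$E_i\bar f_i=\int (E_if_i)(\xi,\cdot)\,dP(\xi).$$
For measures this is Fubini's theorem. For charges it holds for indicators of rectangles, and extends by linearity and uniform limits. The right side is nonnegative, and it is positive for $i=j$ at $\omega'$. So $S$ has an acceptable bet.

(b)⇒(c): $S^*$ is strongly consistent.

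(c)⇒(a): Suppose that $T$ is not covered. By Lemma 14, the uniform closure of $Z(T)$ contains a function $u$ with $0\le u\le1$ and $E_ju\ne0$ for some $j$. Choose $u_0=u,u_1,u_2,\dots$ with $u-u_n\in Z(T)$ and $\|u_n\|\le4^{-n}$. Then, for some numbers $M_n$,
$$u_n-u_{n+1}=\sum_iy_{n,i},\qquad y_{n,i}\ \text{is $i$-fair},\qquad\|y_{n,i}\|\le M_n .$$

Choose $g\in D$ with $g(n)\ge4^nM_n$ for all large $n$. In the measure model we work on the chain $S_g$, extending functions by zero to the rest of $S^*$. In the charge model we work on $U$. In both cases $w(0)=1$, and $w\ge2^{-n}$ on $\{0,\dots,g(n)\}$.

Put $H_0=\chi_0=1_{\{0\}}$ and $H_{n+1}=\chi_{g(n)}$. Then $\|H_{n+1}\|\le\min\{1,2^n/g(n)\}$. By Lemma 6,
$$H_n-H_{n+1}=\sum_iy'_{n,i},\qquad y'_{n,i}\ \text{is $i$-fair},\qquad\|y'_{n,i}\|\le2^n.$$
Define
$$z_i=\sum_{n\ge0}\bigl(u_n\otimes y'_{n,i}+y_{n,i}\otimes H_{n+1}\bigr).$$
For large $n$ the $n$-th term has norm at most $2\cdot2^{-n}$. The series therefore converges uniformly, and $z_i$ is $i$-fair in the product. Moreover,
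$$\sum_iz_i=\sum_{n\ge0}\bigl(u_n\otimes H_n-u_{n+1}\otimes H_{n+1}\bigr)=u\otimes1_{\{0\}}.$$
This function is nonnegative, and $E_ju\otimes E_j1_{\{0\}}\ne0$. By Lemma 3, $T\otimes S^*$ has an acceptable bet. ∎

In words, when $T$ is not covered, a nonnegative payment can be financed by fair gambles up to an arbitrarily small remainder, though possibly at large stakes. The proof alternates between the two factors, and uses the small remainder in each to scale down the stakes in the other.

Call a strongly consistent space $S$ a *test space* if every $T$ for which $T\otimes S$ is strongly consistent is covered by common priors. The next theorem shows that $S^*$ is as small as possible.

**Theorem 8.** *The least number of states of a test space is $\aleph_0$ in the charge model and $\mathfrak d$ in the measure model. Indeed, in the measure model, for every strongly consistent $S$ with fewer than $\mathfrak d$ states there is a chain $T$ with no common prior such that $T\otimes S$ is strongly consistent.*

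*Proof.* Theorem 7 gives the upper bounds.

In the charge model, let $S$ be finite and strongly consistent. Then $Z(S)$ is closed, so $S$ is covered by Lemmas 3 and 14. By Theorem 7, $U\otimes S$ is strongly consistent. As $U$ is not covered, $S$ is not a test space.

In the measure model, let $S$ be strongly consistent with fewer than $\mathfrak d$ states. For each player $j$ and state $\omega$ of $S$, put
$$\varphi_{j,\omega}(\lambda)=\sup\{E_jf_j(\omega): f\text{ is a bet with }\|f_i\|\le1\text{ and }E_if_i\ge-\lambda\text{ for all }i\}.\tag{1}$$
This function is nondecreasing, and by Lemma 15 it tends to $0$ as $\lambda\downarrow0$. For $r\ge1$, choose positive integers $q_{j,\omega}(r)$ with $\varphi_{j,\omega}(1/q_{j,\omega}(r))\le r^{-2}$.

There are fewer than $\mathfrak d$ sequences $q_{j,\omega}$. Hence some sequence $q$ of positive integers exceeds each of them infinitely often. Enlarging $q$, we may assume $q(r)\to\infty$.

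Let $T=C(w)$ consist of consecutive blocks $r=1,2,\dots$, where block $r$ has $q(r)$ states of weight $1/q(r)$. If $n_r$ is the last state of block $r$, then $V(n_r)=r$. In particular, $T$ has no common prior.

Suppose that $f$ is an acceptable bet in $T\otimes S$, with $\|f_i\|\le1$ for all $i$ and $E_jf_j(x,\omega)=\gamma>0$. Consider the following bet in $S$, which is also bounded by $1$:
$$\bar f_i=\frac1r\sum_{y\le n_r}w(y)f_i(y,\cdot).$$
The set $\{0,\dots,n_r\}$ is a union of cells of player $i$, together with at most one further state, $n_r$. Each whole cell contributes to $rE_i\bar f_i$ its weight times an expected gain from $f$. The further state contributes at least $-1/q(r)$. Thus $E_i\bar f_i\ge-1/q(r)$, and for all large $r$,
$$w(x)\gamma-\frac1{q(r)}\le rE_j\bar f_j(\omega)\le r\,\varphi_{j,\omega}\Bigl(\frac1{q(r)}\Bigr).$$
The right side is at most $1/r$ for infinitely many $r$, which is a contradiction. ∎

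We now turn to a given product. Call a type space *discrete* if it belongs to the measure model, its state space is countable, and every set is an event. Each knowledge field is then generated by a partition into cells. A player's belief is constant on each of her cells and is concentrated on it.

A state $o$ is *possible* if $t_i(o,\{o\})>0$ for some $i$. The *error* of a probability measure $P$ is
$$\delta(P)=\sum_{i\in N}\|P-PE_i\|_1.$$
It vanishes exactly when $P$ is a common prior.

**Theorem 9.** *Let $T_1,\dots,T_k$ be discrete type spaces. Then $T_1\otimes\dots\otimes T_k$ is strongly consistent if and only if, for all possible states $o_l$ of $T_l$ $(l=1,\dots,k)$ and all $\varepsilon>0$, there are probability measures $P_l$ on the factors with*
$$\sum_{l=1}^k\delta(P_l)<\varepsilon\prod_{l=1}^kP_l(\{o_l\}).\tag{2}$$

*Proof.* Write $T$ for the product.

If: Suppose that $T$ has an acceptable bet. Take $u=\sum_iz_i$ as in Lemma 3, with $\|z_i\|\le M$. Since $E_ju\ne0$, there is a state $o=(o_1,\dots,o_k)$ with $u(o)>0$ and $t_j(o,\{o\})>0$. Each $o_l$ is then possible.

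For $P=\bigotimes_lP_l$ we have $PE_i=\bigotimes_l(P_lE_i)$. Replacing one factor at a time gives $\delta(P)\le\sum_l\delta(P_l)$. Therefore
$$u(o)\prod_lP_l(\{o_l\})\le P(u)=\sum_i(P-PE_i)(z_i)\le M\sum_l\delta(P_l).$$
So (2) cannot hold with $\varepsilon=u(o)/M$.

Only if: Suppose that $T$ is strongly consistent, and hence that each factor is. Suppose also that (2) has no solution for some $o_1,\dots,o_k$ and $\varepsilon$.

By Lemma 16, $T_l$ has weights $w_l\ge0$ with $w_l(o_l)=1$ that are proportional to the belief on every cell. Call a set of states of $T_l$ *admissible* if it is finite, contains $o_l$, and lies in $\{w_l>0\}$. For admissible $F$ and $r\in\mathbb N$, put
$$b_l(F)=\sum_{i}\ \sum_{K\text{ a cell of }i}\min\{w_l(K\cap F),\,w_l(K\setminus F)\},\qquad v_l(r)=\inf\{w_l(F):b_l(F)<2^{-r}\}.\tag{3}$$
The infimum is over admissible sets, so $1\le v_l(r)\le\infty$.

Let $P_l$ be the normalised restriction of $w_l$ to an admissible set $F_l$. A cell that $F_l$ splits into parts of weights $a,a'>0$ contributes $2aa'/(a+a')$ to $w_l(F_l)\delta(P_l)$. Other cells contribute nothing. Hence
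$$\delta(P_l)\le\frac{2b_l(F_l)}{w_l(F_l)}.\tag{4}$$
Also $P_l(\{o_l\})=1/w_l(F_l)$. With $c=\varepsilon/(2k)$, the failure of (2) gives
$$\max_l\ b_l(F_l)\prod_{m\ne l}w_m(F_m)\ge c\quad\text{for all admissible }F_1,\dots,F_k.\tag{5}$$
We show that (5), for any $c>0$, yields an acceptable bet.

Lemma 17 shows that each $v_l(r)$ is finite. It also gives functions $h^l_r$ and $i$-fair functions $z^l_{r,i}$ on $T_l$ such that, pointwise,
$$1_{\{o_l\}}-h^l_r=\sum_iz^l_{r,i},\qquad0\le h^l_r\le\frac2{v_l(r)},\qquad\sum_{r\ge0}2^{-r}|z^l_{r,i}|\le4.\tag{6}$$

Given $(r_1,\dots,r_k)\in\mathbb N^k$, apply (5) to sets with $b_l(F_l)<2^{-r_l}$ and $w_l(F_l)\le2v_l(r_l)$. We obtain an index $l$ with
$$\prod_{m\ne l}\|h^m_{r_m}\|\le L\,2^{-r_l},\qquad\text{where }L=4^{k-1}/c.\tag{7}$$
Start at $(0,\dots,0)$, and at each step raise by one a coordinate $l$ that satisfies (7). Let $H_n=\bigotimes_mh^m_{r_m}$, where $(r_1,\dots,r_k)$ is the position after $n$ steps.

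Suppose that the next step raises coordinate $l$ from $r$ to $r+1$. Then $\|H_n\|\le2L2^{-r}$. Also $H_n-H_{n+1}=\sum_iy_{n,i}$, where
$$y_{n,i}(x)=\bigl(z^l_{r+1,i}-z^l_{r,i}\bigr)(x_l)\prod_{m\ne l}h^m_{r_m}(x_m)$$
is $i$-fair.

Each pair $(l,r)$ occurs at most once. Hence $\|H_n\|\to0$, and by (6) and (7),
$$\sum_n|y_{n,i}(x)|\le L\sum_l\sum_r2^{-r}\bigl(|z^l_{r,i}(x_l)|+|z^l_{r+1,i}(x_l)|\bigr)\le12kL.$$
By bounded convergence, $\sum_ny_{n,i}$ is $i$-fair. Thus $H_0\in Z(T)$.

Let $o=(o_1,\dots,o_k)$. Replacing one factor at a time, (6) also gives $1_{\{o\}}-H_0\in Z(T)$. So $1_{\{o\}}\in Z(T)$. By Lemma 16, $t_i(o,\{o\})>0$ for every $i$. Lemma 3 now gives an acceptable bet, which is a contradiction. ∎

**Corollary 10.** *Let $w_1,\dots,w_k\colon\mathbb N\to(0,\infty)$ be nonincreasing, with partial sums $V_1,\dots,V_k$. Then $C(w_1)\otimes\dots\otimes C(w_k)$ is strongly consistent if and only if*
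$$\inf_{n_1,\dots,n_k}\ \max_l\ w_l(n_l+1)\prod_{m\ne l}V_m(n_m)=0.\tag{8}$$

*Proof.* By rescaling, we may assume $w_l(0)=1$.

If: Along a minimising sequence every $n_l$ tends to infinity, because $V_m\ge1$. For $F_l=\{0,\dots,n_l\}$ we have $b_l(F_l)\le|N|\,w_l(n_l+1)$. The computation giving (4) shows that, for any fixed states and any $\varepsilon$, the normalised restrictions of the $w_l$ to these sets eventually satisfy (2).

Only if: The factors are strongly consistent, and $w_l$ is the weight function of Lemma 16 for $o_l=0$. For admissible $F_l$, let $n_l$ be largest with $\{0,\dots,n_l\}\subseteq F_l$. Then $b_l(F_l)\ge w_l(n_l+1)$ and $w_l(F_l)\ge V_l(n_l)$. A positive infimum in (8) would therefore give (5), and hence an acceptable bet. ∎

## 3 Examples

The first example concerns independent repetitions of one situation.

**Example 11.** For $0<\alpha\le1$, let $T_\alpha$ be the chain with $w(x)=(x+1)^{-\alpha}$. It is strongly consistent and has no common prior.

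For $k$ equal factors, (8) is equivalent to $\inf_nw(n+1)V(n)^{k-1}=0$. In one direction, take all $n_l$ equal. In the other, consider the index with the smallest $n_l$. The expression has order $n^{k(1-\alpha)-1}$ if $\alpha<1$, and order $(\log n)^{k-1}/n$ if $\alpha=1$. Consequently,
$$T_\alpha^{\otimes k}\text{ is strongly consistent}\iff k(1-\alpha)<1.$$

For $\alpha=m/(m+1)$, exactly the first $m$ powers are strongly consistent. For $\alpha=1$, all powers are. Hence condition (b) of Theorem 7 cannot be weakened, in the measure model, to products of $T$ with itself.

For $\alpha=1/2$ and $k=2$ the bet can be written down using the flow of Pólya's urn (see Levin and Peres, 2010). With $e_x$ as in Lemma 6,
$$1_{\{(0,0)\}}=\sum_{x,y\ge0}\frac{1}{(x+y+1)(x+y+2)}\left((x+1)\,e_x\otimes\frac{1_{\{y\}}}{w(y)}+(y+1)\,\frac{1_{\{x\}}}{w(x)}\otimes e_y\right).$$
To check this, evaluate the right side at $(x,y)$ and multiply by $w(x)w(y)$. The positive terms total $1/(x+y+1)$, and the negative terms cancel them except at the origin. Each tensor term, with its coefficient, is fair for Anne or for Ben and is bounded by $1$. At most four such terms are nonzero at any state, so Lemma 3 applies.

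Every subproduct of a strongly consistent product is strongly consistent. The next example shows that there is no other restriction on which sets of spaces are compatible.

**Example 12.** Let $\mathcal J$ be a family of finite subsets of $\mathbb N$ that contains all singletons and is closed under taking subsets. We construct chains $T_0,T_1,\dots$ such that, with repeated indices allowed,
$$T_{l_1}\otimes\dots\otimes T_{l_k}\text{ is strongly consistent}\iff\{l_1,\dots,l_k\}\in\mathcal J.$$

List the members of $\mathcal J$ as $J_0,J_1,\dots$, each infinitely often. Put $a_0=2$ and $a_{s+1}=a_s^{s+2}$. In $T_l$, state $0$ has weight $a_0$ and is followed by blocks $s=0,1,\dots$. Block $s$ has total weight $a_{s+1}-a_s$, and each of its states has weight
$$\begin{cases}1/a_{s+1}&\text{if }l\in J_s,\\ 1/a_s&\text{otherwise.}\end{cases}$$
The weights are nonincreasing, and the total weight before block $s$ is $a_s$. Let $J=\{l_1,\dots,l_k\}$.

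Suppose that $J\in\mathcal J$. For each $s$ with $J_s=J$, cut every factor just before block $s$. The maximum in (8) is then $a_s^{k-1}/a_{s+1}$, which tends to $0$.

Suppose that $J\notin\mathcal J$, so that $k\ge2$. Given $n_1,\dots,n_k$, let $s_p$ be the block of the $p$-th factor that contains $n_p+1$, and let $s=\min_ps_p$.

- If some $s_q$ exceeds $s$, a factor with $s_p=s$ contributes at least $a_{s_q}/a_{s+1}\ge1$ to the maximum in (8).
- If all $s_p$ equal $s$, choose $p$ with $l_p\notin J_s$. This factor contributes at least $a_s^{k-1}/a_s\ge1$.

Corollary 10 proves the claim.

In particular, there are two chains all of whose powers are strongly consistent, but whose product is not. So, in the measure model, there is no largest class of strongly consistent spaces that is closed under products.

The failures in these two examples can be made strict for every type. In a product of chains, let $u$ be as in Lemma 3, with $u(o)>0$. Moving one coordinate at a time with the functions of Lemma 6 shows that, for each state $x$, we have $1_{\{x\}}-a1_{\{o\}}\in Z$ for some $a>0$. Adding $u(o)/a$ times this function to $u$ gives a nonnegative member of $Z$ that is positive at $x$. A sum over $x$, with sufficiently small positive coefficients, is an everywhere positive function $u'=\sum_iz_i$ in $Z$. Under the bet $f_i=u'/|N|-z_i$, every player expects a positive gain at every state.

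**Example 13.** In the charge model, $U$ is strongly consistent, is not covered by common priors, and equals $S^*$. By Theorem 7, $U\otimes U$ has an acceptable bet. Thus this example of Hellman and Pintér loses strong consistency when it is played twice.

## 4 Conclusions

Strong consistency describes the absence of acceptable bets in a type space considered alone. If the players may also bet on an independent, strongly consistent situation, the exact condition is that common priors cover the type space. Unlike strong consistency, this condition is determined by the set of common priors and the knowledge fields.

The characterisation is the same for measures and for charges, although the smallest test spaces differ in size. Our criterion for a given product is proved only for discrete spaces. We leave its analogues for uncountable factors and for charges open.

## A Standard Results

**(A1)** The dual of $B(\mathcal A)$ is the vector lattice of bounded charges, and the probability charges form a weak\* compact set (Aliprantis and Border, 2006).

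**(A2)** A probability charge $P$ on a $\sigma$-field is a sum $P_c+P_p$, where $P_c$ is the largest $\sigma$-additive measure below $P$. For every probability measure $\tau$ and every $\varepsilon>0$, some event $A$ satisfies $P_p(A)+1-\tau(A)<\varepsilon$ (Yosida and Hewitt, 1952).

**(A3)** Let $X$ and $Y$ be nonempty convex subsets of Hausdorff topological vector spaces, with $X$ compact. If $\Phi$ is affine and continuous in each variable, then $\max_X\inf_Y\Phi=\inf_Y\max_X\Phi$ (Sion, 1958).

**(A4)** If $\rho$ is a probability measure and $(f^n)$ is bounded in $L^2(\rho;\mathbb R^N)$, then some sequence $\tilde f^n\in\operatorname{conv}\{f^n,f^{n+1},\dots\}$ converges almost everywhere. This follows from weak compactness and Mazur's lemma.

**(A5)** In a finite network, the maximal value of a flow equals the minimal capacity of a cut. A maximal flow can be taken to be a sum of flows along paths from the source to the sink (Ford and Fulkerson, 1962).

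## B Approximation

**Lemma 14.** *In either model, if $T$ is not covered by common priors, then the uniform closure of $Z(T)$ contains a function $u$ with $0\le u\le1$ and $E_ju\ne0$ for some $j$.*

*Proof.* Let $\mathcal P$ be the set of probability *charges* $P$ with $PE_i=P$ for all $i$. It is convex and weak\* compact, and it may be empty.

First we show that if $u\ge0$ and $P(u)=0$ for all $P\in\mathcal P$, then $u$ lies in the closure of $Z(T)$. If not, the Hahn–Banach theorem and (A1) give a bounded charge $\mu$ that vanishes on $Z(T)$ and has $\mu(u)\ne0$. Since $f-E_if\in Z(T)$ for every $f$, we have $\mu E_i=\mu$. Positivity of $E_i$ gives $|\mu|\le|\mu|E_i$. The two sides have the same total mass, so they are equal. The normalisation of $|\mu|$ then belongs to $\mathcal P$ and is positive on $u$, which is a contradiction.

Now take a nonempty $F\in\mathcal M_j$ that is null for every common prior. In the charge model, or if $\mathcal P$ is empty, $u=1_F$ has the required properties.

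In the remaining case, fix $\omega\in F$ and put $\tau=t_j(\omega,\cdot)$. For $P\in\mathcal P$, the measure $P_cE_i$ is $\sigma$-additive and lies below $PE_i=P$. Hence $P_cE_i\le P_c$, and equality holds because the masses agree. Thus $P_c$ is zero or a multiple of a common prior, and so $P_c(F)=0$.

Since $\tau(F)=1$, intersecting the events in (A2) with $F$ gives
$$\inf_{0\le v\le1}\bigl(P(v)+1-\tau(v)\bigr)=0\quad\text{for every }P\in\mathcal P,$$
where $v$ ranges over $B(\mathcal A)$. By (A3), for each $n\ge1$ there is a function $0\le v_n\le1$ with
$$P(v_n)+1-\tau(v_n)\le2^{-n-1}\quad\text{for all }P\in\mathcal P.$$
Let $u=\inf_nv_n$. Then $P(u)=0$ for all $P\in\mathcal P$, while $E_ju(\omega)=\tau(u)\ge1/2$. ∎

**Lemma 15.** *Let $S$ be strongly consistent in the measure model. Then the functions in (1) satisfy $\varphi_{j,\omega}(\lambda)\to0$ as $\lambda\downarrow0$.*

*Proof.* Otherwise there are $c>0$ and bets $f^n$ with $\|f_i^n\|\le1$, $E_if^n_i\ge-1/n$ and $E_jf^n_j(\omega)\ge c$. Put
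$$\tau=t_j(\omega,\cdot),\qquad Q=\frac1{|N|}\sum_iE_i,\qquad\rho=\sum_{r\ge0}2^{-r-1}\tau Q^r.$$
Then $\tau\le2\rho$ and $\rho E_i\le2|N|\rho$. By (A4), we may assume that $f^n$ converges on an event $Y_0$ with $\rho(Y_0)=1$. Define
$$Y_{r+1}=Y_r\cap\bigcap_i\{\xi:t_i(\xi,Y_r)=1\},\qquad Y=\bigcap_rY_r.$$
By induction, $\rho(Y_r)=1$ for all $r$, so $\tau(Y)=1$. Moreover, $t_i(\xi,Y)=1$ for all $\xi\in Y$.

The event $\{\xi:t_i(\xi,Y)<1\}$ belongs to $\mathcal M_i$ and is disjoint from $Y$. Hence $t_i(\xi,Y)=0$ on it. So every type gives $Y$ probability $0$ or $1$.

Let $f=\lim f^n$ on $Y$, and let $f=0$ elsewhere. Types that give $Y$ probability $0$ expect zero from this bet. By bounded convergence, all other types expect a nonnegative gain, and $E_jf_j(\omega)\ge c$. Thus $f$ is acceptable, which is a contradiction. ∎

## C Flows

In this appendix, $T$ is discrete and strongly consistent, and $o$ is a possible state. By Lemma 3, $1_{\{o\}}\notin Z(T)$.

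**Lemma 16.** *There is $w\colon\Omega\to[0,\infty)$ with $w(o)=1$ whose restriction to each cell of each player is a finite multiple of her belief on that cell. In particular, $t_i(o,\{o\})>0$ for all $i$.*

*Proof.* If $1_{\{x\}}-a1_{\{o\}}\in Z(T)$ for some $a\ge0$, put $w(x)=a$. This number is unique because $1_{\{o\}}\notin Z(T)$. If there is no such $a$, put $w(x)=0$.

Let $K$ be a cell of player $i$ with belief $\tau$, and suppose that $w(x)>0$ for some $x\in K$. Then $1_{\{x\}}\notin Z(T)$. So $1_{\{x\}}$ is not $i$-fair, which means that $\tau(\{x\})>0$. For $y\in K$, the function
$$1_{\{y\}}-\frac{\tau(\{y\})}{\tau(\{x\})}1_{\{x\}}$$
is $i$-fair. Hence $w(y)=w(x)\tau(\{y\})/\tau(\{x\})$. ∎

Define admissible sets, $b$ and $v$ from $w$ as in (3), with $1/\infty=0$. The next lemma makes all the scales $r$ share one bound on the stakes, which is what the proof of Theorem 9 needs.

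**Lemma 17.** *There are functions $h_r$ and $i$-fair functions $z_{r,i}$, for $r\in\mathbb N$ and $i\in N$, such that pointwise*
$$1_{\{o\}}-h_r=\sum_iz_{r,i},\qquad0\le h_r\le\frac2{v(r)},\qquad\sum_r2^{-r}|z_{r,i}|\le4.$$
*Moreover, every $v(r)$ is finite.*

*Proof.* Fix $R\in\mathbb N$ and an admissible set $X$, and put $a_r=2^{-r-1}$. We build a finite network with source $o$. Its nodes are the states in $X$, the cells that meet $X$ (taken separately for each player), a node $*$, nodes $d_0,\dots,d_R$, and a sink $d$. Its arcs are as follows.

| Arc | Capacity |
|---|---|
| $x\to K$ and $K\to x$, for $x\in K\cap X$ | $w(x)$ |
| $K\to *$ | $w(K\setminus X)$ |
| $x\to d_r$ | $2^{-r}w(x)/v(r)$ |
| $*\to d_r$ | $1$ |
| $d_r\to d$ | $a_r$ |

We claim that every cut has capacity at least $\sum_{r\le R}a_r$. Let $W$ be its source side. Each $d_r\in W$ contributes $a_r$, so we are done if all these nodes lie in $W$. Otherwise let $r$ be least with $d_r\notin W$. It suffices to find further capacity $2^{-r}$, since $2^{-r}=\sum_{s\ge r}a_s$.

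If $*\in W$, the arc $*\to d_r$ supplies it. If not, let $F=W\cap X$. A cell $K$ in $W$ contributes $w(K\setminus F)$, and a cell outside $W$ contributes $w(K\cap F)$. Together with the arcs into $d_r$, this gives at least
$$b(F)+2^{-r}\frac{w(F)}{v(r)}.$$
Either $b(F)\ge2^{-r}$ or $w(F)\ge v(r)$, so the claim follows.

By (A5), some sum of path flows saturates every arc into $d$. Let $\theta_r$ be the sum of the path flows through $d_r$. It has value $a_r$. For $x\in X$, with $K$ the cell of player $i$ that contains $x$, put
$$z_{r,i}(x)=\frac{\theta_r(x\to K)-\theta_r(K\to x)}{a_rw(x)},\qquad h_r(x)=\frac{\theta_r(x\to d_r)}{a_rw(x)}.$$
If a cell $K$ of player $i$ meets $X$, then for $x\in K\setminus X$ with $w(x)>0$ put
$$z_{r,i}(x)=-\frac{\theta_r(K\to *)}{a_r\,w(K\setminus X)}.$$
All other values are zero.

Conservation of $\theta_r$ at the cells says that $z_{r,i}$ is $i$-fair. Conservation at the states gives $1_{\{o\}}-h_r=\sum_iz_{r,i}$ on $X$. This identity also holds where $w=0$, since all its terms vanish there. The capacities give $0\le h_r\le2/v(r)$ and $\sum_{r\le R}a_r|z_{r,i}|\le2$.

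Now let $R\to\infty$ while $X$ increases to $\{w>0\}$. For each $r$ the functions are uniformly bounded, so a diagonal subsequence converges pointwise for all $r$ and $i$. The identities and inequalities pass to the limit, and fairness is preserved by bounded convergence.

Finally, $v(r)=\infty$ would give $h_r=0$, and hence $1_{\{o\}}\in Z(T)$, which is impossible. ∎

## References

Aaronson J, Lin M, Weiss B (1979) Mixing properties of Markov operators and ergodic transformations, and ergodicity of Cartesian products. Israel Journal of Mathematics 33:198–224

Aliprantis CD, Border KC (2006) Infinite Dimensional Analysis, third edition. Springer

Blass A (2010) Combinatorial cardinal characteristics of the continuum. In: Foreman M, Kanamori A (eds) Handbook of Set Theory. Springer

Feinberg Y (2000) Characterizing common priors in the form of posteriors. Journal of Economic Theory 91:127–179

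Ford LR, Fulkerson DR (1962) Flows in Networks. Princeton University Press

Hellman Z (2014) Countable spaces and common priors. International Journal of Game Theory 43:193–213

Hellman Z, Pintér M (2025) Consistent beliefs without common prior. arXiv:2501.09835, version of February 2026, with Supplement

Kakutani S, Parry W (1963) Infinite measure preserving transformations with "mixing". Bulletin of the American Mathematical Society 69:752–756

Lehrer E, Samet D (2014) Belief consistency and trade consistency. Games and Economic Behavior 83:165–177

Levin DA, Peres Y (2010) Pólya's theorem on random walks via Pólya's urn. American Mathematical Monthly 117:220–231

Morris S (1994) Trade with heterogeneous prior beliefs and asymmetric information. Econometrica 62:1327–1347

Samet D (1998) Common priors and separation of convex sets. Games and Economic Behavior 24:172–174

Sion M (1958) On general minimax theorems. Pacific Journal of Mathematics 8:171–176

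Yosida K, Hewitt E (1952) Finitely additive measures. Transactions of the American Mathematical Society 72:46–66
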